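# How Many Global Prompts Does a Federation Need? A Mutual Fund Theorem for Prompt Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

In prompt-based federated learning, a client can improve its local prompt by mixing it with a global one. Pan, Huang and Shi interpret this mixture as a portfolio of two assets. However, a federation of $K$ clients holds $K$ assets, and it is not known how much is lost by offering them only through a few global prompts. We determine this loss up to universal constants in a Gaussian feature model. We compare each client's error exponent with the best exponent attainable from all of the data. With $r\ge 2$ global prompts and scarce local data, the worst-case ratio is $\Theta\big((K/r)^{r/(2r-2)}\big)$. Thus two global prompts can be of almost no use to some client, whereas three always reduce the ratio from order $K$ to order $K^{3/4}$. If clients may use separate mixing coefficients on $B$ blocks of coordinates, $rB$ replaces $r$ in the exponent. A single global prompt with $O(\log K)$ blocks then achieves $\Theta(\sqrt K)$. The upper bound comes from an efficient algorithm, based on a plank-type theorem that we prove with the Newtonian potential. The lower bound holds however the global prompts are computed.

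## 1 Introduction

Prompt learning adapts a frozen vision-language model such as CLIP [1] by training a short text prompt. A client can train its prompt alone, as in CoOp [2], or average it with those of other clients, as in PromptFL [3]. Pan, Huang and Shi [4] combine the two in PromptFolio. They regard the task-relevant part of a prompt as return and the task-irrelevant part as risk, and they choose the mixing coefficient that maximizes the ratio of the two.

In finance, the step after the two-asset problem is the mutual fund theorem: under suitable conditions, a few funds serve every investor as well as the whole market does [5, 6]. A global prompt is a fund, because it is one combination of the local prompts offered to everybody. The classical theorem does not apply, however. Its investors agree on the returns, whereas a prompt that helps one client may harm another. This suggests a question.

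> How close can every client come to its best portfolio of all $K$ prompts, if it holds only its own prompt and $r$ global prompts?

In this paper, we call the largest loss factor among the clients the *price* of using $r$ global prompts, and we determine its worst-case order. Our contributions are as follows.

- We reduce the statistical question to a finite-dimensional problem about the correlation matrix of the clients' features. The reduction covers arbitrary rules for computing the global prompts (Theorem 4.2).
- We show that the worst-case price is of order $\min\{1+\lambda,(K/r)^{rB/(2rB-2)}\}$ for $rB\ge2$, and of order $\min\{1+\lambda,K\}$ for $rB=1$. Here $\lambda$ is the local noise-to-signal ratio and $B$ is the number of blocks. An efficient algorithm, PromptFunds, attains this order (Theorems 5.1 and 5.2).
- For nonnegatively correlated clients and the noise model of [4], we show that the plain average with client-specific mixing loses a factor of at most $(\sqrt K+1)/2$. When $K$ is a square, no other weighting has a better guarantee (Theorem 5.3).

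## 2 Related Work

We draw on two lines of research: personalized aggregation, and lower bounds for simultaneous projections.

### 2.1 Personalized aggregation

The optimal mixture of one local and one global model is studied in [4] for prompts and in [7, 8] for mean estimation. Donahue and Kleinberg [7] also consider *fine-grained* federation, where each client weights every local model separately. FedFomo [9] learns such weights. This is our benchmark, and it needs $K$ different aggregates.

Several methods use an intermediate number of shared models, through clustering [10] or mixtures [11]. Closest to our question are Mestoukirdi et al. [12], who cluster the clients' weight vectors to reduce the number of downlink streams, and Guo et al. [13], who let each client select one of $r$ server models. The latter bound the average excess loss by $(1-r/K)\Delta$ plus a statistical term, where $\Delta$ is the largest pairwise heterogeneity. To our knowledge, matching worst-client bounds for mixing $r$ shared models with a local one have not been obtained.

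### 2.2 Plank theorems and rank reduction

Given $K$ unit vectors in a complex Hilbert space, Ball's complex plank theorem [14] finds a unit vector whose inner product with each has modulus at least $K^{-1/2}$. Related bounds arise in multicast beamforming [15]. For rank $d$, the Gaussian rounding of So, Ye and Zhang [16] preserves $K$ positive semidefinite forms from below up to a factor of order $K^{-2/d}$. For unit vectors in $\mathbb R^D$, our Theorem 5.1 replaces this factor by $(D/K)^{2/d}$. The improvement determines our exponent: with three global prompts, the earlier factor gives $K^{5/6}$ instead of $K^{3/4}$.

Several ideas in our proofs have precedents. Our use of superharmonicity is inspired by Lieb's separation argument for Coulomb systems (see [17]) and by Ortega-Moreno's extremal proof of Ball's theorem [18]. Repairing violated constraints at random is in the spirit of Moser and Tardos [19]. Varying the subspace across blocks parallels stochastic beamforming [20]. Our hard instances extend the equally spaced planar vectors of [15].

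## 3 Preliminary

**Notation.** We write $[K]=\{1,\dots,K\}$, $e_k$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto a subspace $X$ is $P_X$. A correlation matrix is a positive semidefinite matrix with unit diagonal. The standard normal distribution function is $\Phi$, and $o_P(1)$ denotes convergence to zero in probability.

### 3.1 Prompt portfolios with several global prompts

We consider binary classification with class prompts $p_+$ and $p_-$. The text encoder maps a learnable prompt $p$ and a class prompt $p_c$ to $h(p,p_c)\in\mathbb R^m$. An image feature $g$ is classified by the sign of $\langle F(p),g\rangle$, where
$$F(p)=h(p,p_+)-h(p,p_-)$$
is the *text direction* of $p$.

Split the $m$ coordinates into $B$ equal blocks, and let $J_b$ be the projection onto block $b$. The server broadcasts $r$ global prompts $\bar p_1,\dots,\bar p_r$, where $1\le r\le K$. Client $k$ mixes their text features with those of its local prompt $p_k$ and obtains the text direction
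$$f_k=\sum_{b=1}^B J_b\Big(\theta_{k,b,0}F(p_k)+\sum_{i=1}^r\theta_{k,b,i}F(\bar p_i)\Big),\qquad \theta_{k,b,i}\in\mathbb R. \tag{1}$$
PromptFolio has $r=B=1$ and coefficients $\theta$ and $1-\theta$. Increasing $B$ adds scalar coefficients but does not enlarge the broadcast prompts.

## 4 Analysis Framework for Prompt Funds

In this section, we specify the model and reduce test performance to a matrix problem. All proofs are in the appendix.

**Feature representation and client distribution.** Client $k$ has a task-relevant feature $\mu_k\in\mathbb R^m$. Given a $K\times K$ correlation matrix $G$, the rows of $[\mu_1,\dots,\mu_K]$ are independent $\mathcal N(0,G/m)$ vectors. Hence $\langle\mu_j,\mu_k\rangle\to G_{jk}$ as $m\to\infty$, while the orientation of the features is unknown.

In [4], each client has a common global feature and one of several orthogonal local features. When the local features have equal norms, this gives a *type matrix*: $G_{jk}=1$ for clients of the same type, and $G_{jk}=\gamma\in[0,1]$ otherwise. We allow every correlation matrix.

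**Image encoder.** Each client has $n$ samples
$$g_{k,i}=y_{k,i}\mu_k+\sigma\xi_{k,i},\qquad \xi_{k,i}\sim\mathcal N(0,I_m),$$
with uniform labels $y_{k,i}\in\{\pm1\}$. The labels and noise vectors are independent of one another and of the features. We take the over-parameterized limit $m\to\infty$ with $K,n,r,B$ and
$$\lambda=\sigma^2m/n>0$$
fixed. In the notation of [4], $\lambda=1/(n\,\mathrm{SNR}^2)$, so a large $\lambda$ means that local data are scarce.

**Text encoder.** We use the encoder of [4] with ReLU activation,
$$h(p,p_c)=\mathrm{ReLU}(Wp+Wp_c)-\mathrm{ReLU}(-Wp+Wp_c).$$
We take $W$ orthogonal and $Wp_+>0>Wp_-$ entrywise. Then $F(p)=2Wp$ for small $p$, so every direction is realized by some prompt. The local prompt $p_k$ is obtained by one small gradient step from zero on the logistic loss. Its text direction is a fixed positive multiple of
$$u_k=\frac1n\sum_{i=1}^n y_{k,i}g_{k,i}.$$
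Our upper bounds use only these local prompts. Our lower bounds allow much more.

**Test performance.** As in [4, Theorem 4.3], the test loss is a Gaussian tail. For a text direction $f\neq0$ it equals $\Phi\big(-\langle f,\mu_k\rangle/(\sigma|f|)\big)$. Define
$$\operatorname{gain}_k(f)=(1+\lambda)\frac{\langle f,\mu_k\rangle^2}{|f|^2}.$$
With the better sign of $f$, the test loss is $\Phi\big(-\sqrt{m\operatorname{gain}_k(f)/(n\lambda(1+\lambda))}\big)$. The gain is therefore the error exponent, normalized so that the local prompt has gain $1+o_P(1)$.

**Connection with mutual funds.** Put $M=(G+\lambda I)/(1+\lambda)$. In the limit, the portfolio $\sum_jw_ju_j$ has return $(Gw)_k$ for client $k$ and normalized squared risk $w^\top Mw$. For a subspace $V\subseteq\mathbb R^K$ of fund weights, define
$$s_k(V)=\max_{0\ne w\in V+\mathbb Re_k}\frac{(Gw)_k^2}{w^\top Mw},\qquad q_k=s_k(\mathbb R^K).$$
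A *design* is a tuple $\mathbf V=(V_1,\dots,V_B)$ of subspaces of dimension at most $r$. We set
$$s_k(\mathbf V)=\frac1B\sum_{b=1}^Bs_k(V_b),\qquad \operatorname{price}(G)=\inf_{\mathbf V}\max_{k\in[K]}\frac{q_k}{s_k(\mathbf V)}.$$

We also allow $\lambda=\infty$, which means $M=I$. For $B=1$, this case describes portfolios under the noise model of [4], where noise occupies only the task-irrelevant coordinates. There the signal contributes no test variance, and the variance becomes proportional to $|w|^2$ as the number of those coordinates grows.

**Lemma 4.1 (Portfolio Geometry).** *Let $\tau_k=M^{-1/2}Ge_k$, $\ell_k=M^{1/2}e_k$ and $X=M^{1/2}V$. Then $|\ell_k|=\langle\tau_k,\ell_k\rangle=1$, and*
$$s_k(V)=|P_{X+\mathbb R\ell_k}\tau_k|^2\ge\max\{1,|P_X\tau_k|^2\},\qquad q_k=|\tau_k|^2\le\min\{1+\lambda,K\}.$$

The price is defined through weighted sums of local prompts, but it also limits other training rules. Let $\mathcal L_k$ be the span of the training features of client $k$. For a subspace $\mathcal V\subseteq\mathbb R^m$ of global text directions, put
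$$\mathcal A_k=\bigoplus_{b=1}^BJ_b(\mathcal V+\mathcal L_k).$$

**Theorem 4.2 (Test Performance).** *Let $\lambda<\infty$. The rules below may use $G$, all training data and independent randomness.*

*(a) For every design $\mathbf V$, there are $r$ global prompts and coefficients in (1) such that $\operatorname{gain}_k(f_k)=s_k(\mathbf V)+o_P(1)$ for all $k$.*

*(b) Every rule that outputs a text direction $f$ has $\operatorname{gain}_k(f)\le q_k+o_P(1)$.*

*(c) Every rule that outputs a subspace $\mathcal V$ of dimension at most $r$ has*
$$\min_{k}\ \max_{0\neq f\in\mathcal A_k}\frac{\operatorname{gain}_k(f)}{q_k}\le\frac1{\operatorname{price}(G)}+o_P(1).$$

By (a) with $r=K$ and by (b), $q_k$ is the best gain attainable from the pooled data. Part (c) places no restriction on the number of communication rounds. While the encoder stays in its linear range, local gradient steps move the text direction within $\mathcal L_k$. In that range, (c) therefore covers local fine-tuning and the joint training of global and local prompts from zero.

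## 5 PromptFunds: Choosing the Global Prompts

By Lemma 4.1, the server needs subspaces on which every long target $\tau_k$ has a large projection. Throughout this section,
$$d=rB,\qquad \alpha(d)=\begin{cases}1,&d=1,\\[2pt] \dfrac d{2d-2},&d\ge2,\end{cases}\qquad Q=\Big(\frac Kr\Big)^{\alpha(d)}.$$

### 5.1 PromptFunds Method

The method first discards the small eigenvalues of $G$, because the local prompts already compensate for them. It then draws random subspaces of what remains. These may be nearly orthogonal to a few clients' targets, and the method repairs such clients one at a time. We assume $d\ge3$. For $d\le2$, every design attains the optimal worst-case order.

---
**Algorithm 1 (PromptFunds)**

1. Collect the local prompts and compute $\tau_1,\dots,\tau_K$. Let $E$ be the span of the eigenvectors of $G$ with eigenvalue greater than $Q$, and let $D=\dim E$.
2. If $D\le r$, set $X_b=E$ for all $b$ and go to step 6. Otherwise identify $E$ with $\mathbb R^D$. Let $a_k=P_E\tau_k/|P_E\tau_k|$, omitting clients with $P_E\tau_k=0$. Define $t>0$ by $t^2=\frac d{20D}(D/K)^{2/d}$.
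3. Draw $B$ independent, uniformly random $r\times D$ matrices with orthonormal rows. Stack them into $A_0\in\mathbb R^{d\times D}$, and set $A\leftarrow A_0$.
4. **While** $|Aa_k|<t$ for some $k$: take the first such $k$, draw $\zeta$ uniformly from the sphere of radius $2t$ in $\mathbb R^d$, and set $A\leftarrow A+\zeta a_k^\top$.
5. If $\|A-A_0\|_F>1$, return to step 3. Otherwise let $X_b$ be the span of the $b$-th group of $r$ rows of $A$.
6. Set $V_b=M^{-1/2}X_b$. Broadcast $r$ prompts whose text directions, restricted to block $b$, span $\{J_b\sum_jw_ju_j:w\in V_b\}$. Send client $k$ the coefficients in (1) that realize the weights $M^{-1/2}P_{X_b+\mathbb R\ell_k}\tau_k$ on block $b$.
---

The server does not need to know $G$ in advance. Estimating it from the local prompts changes the guarantee by $o_P(1)$ (Appendix A.2).

### 5.2 Analysis for PromptFunds

Repairing one client in step 4 may harm many others. However, for $d\ge3$ the function $|x|^{2-d}$ is positive and superharmonic on $\mathbb R^d$. A spherically symmetric update therefore cannot increase any term of $\sum_k|Aa_k|^{2-d}$ in expectation, and it halves the term of the repaired client. This gives the following geometric result.

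**Theorem 5.1 (Simultaneous Projection).** *Let $r\le D\le K$ and $d=rB\ge3$. For any collection of at most $K$ unit vectors $a_k\in\mathbb R^D$, there are subspaces $X_1,\dots,X_B$ of dimension at most $r$ such that*
$$\frac1B\sum_{b=1}^B|P_{X_b}a_k|^2\ge\frac1{80}\cdot\frac rD\Big(\frac DK\Big)^{2/d}\qquad\text{for all }k.$$
*Steps 3–5 find them. Each attempt makes at most $K$ updates in expectation and succeeds with probability at least $1/2$.*

Our main theorem shows that the resulting design has the optimal worst-case order for all values of the parameters.

**Theorem 5.2 (Price of Few Global Prompts).** *There is a universal constant $c>0$ such that, for all $1\le r\le K$, $B\ge1$ and $\lambda\in(0,\infty]$,*
$$c\min\Big\{1+\lambda,\Big(\frac Kr\Big)^{\alpha(rB)}\Big\}\ \le\ \sup_G\operatorname{price}(G)\ \le\ 81\min\Big\{1+\lambda,\Big(\frac Kr\Big)^{\alpha(rB)}\Big\}.$$
*The supremum is over all $K\times K$ correlation matrices. For $rB\ge3$, Algorithm 1 attains the upper bound.*

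For $d\ge2$ we have $\alpha(d)=\frac12+\frac1{2d-2}$, and the two terms have different causes. The first arises because many unrelated groups of clients must share the same funds. The second arises because a group whose features fill $d+1$ dimensions contains a client nearly orthogonal to all $d$ fund directions.

The second effect is absent for the type matrices of [4]. Following that paper, let $\chi_k=\sum_jG_{kj}$.

**Theorem 5.3 (Optimality of Plain Averaging).** *Let $\lambda=\infty$, $B=1$ and $K\ge2$.*

*(a) Suppose that $G$ has nonnegative entries, and let $V=\mathbb R\mathbf 1$. Then*
$$s_k(V)=1+\frac{(\chi_k-1)^2}{K-1}\ge\frac{2q_k}{\sqrt K+1}.$$
*This gain is attained by the mixture $\theta_ke_k+(1-\theta_k)\mathbf 1/K$ with $\theta_k=\frac{K-\chi_k}{(K-1)\chi_k}\in[0,1]$.*

*(b) If $r=1$ and $K$ is a square, some type matrix has price exactly $(\sqrt K+1)/2$.*

*(c) For every $r$, the supremum of the price over type matrices lies between $\frac1{72}\sqrt{K/r}$ and $1+2\sqrt{K/r}$.*

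The coefficient in (a) is the formula of [4, Theorem 5.2] evaluated at $a=K/\chi_k$, $b=\sqrt K$ and $\rho=1/\sqrt K$. What is new is the comparison with $q_k$ and the optimality of the global prompt itself.

## 6 Examples

This section illustrates the theorems analytically. We report no experiments.

### 6.1 Price for various numbers of global prompts

For $\lambda\ge K$, Theorem 5.2 gives the following worst-case orders.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $B=1$ | $K$ | $K$ | $K^{3/4}$ | $K^{2/3}$ |
| $B=2$ | $K$ | $K^{2/3}$ | $K^{3/5}$ | $K^{4/7}$ |
| $B=3$ | $K^{3/4}$ | $K^{3/5}$ | $K^{9/16}$ | $K^{6/11}$ |
| $B\ge1+\log K$ | $K^{1/2}$ | $K^{1/2}$ | $K^{1/2}$ | $K^{1/2}$ |

Purely local training already loses a factor of at most $K$. The entries equal to $K$ therefore improve on having no federation by only a constant factor. For large $K$, one global prompt with logarithmically many blocks has a better worst-case guarantee than any fixed number of global prompts with scalar mixing.

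### 6.2 Clients with rotated features

Let $\lambda=\infty$, $K\ge15$ and $G_{jk}=\cos(\pi(j-k)/K)$. The targets $\tau_k$ lie on equally spaced lines in a plane, and $q_k=K/2$.

Take $r=B=1$ and any unit weight vector $v$. Two of these lines make an angle of at most $\pi/K$ with a line of the plane orthogonal to $v$. Both clients have $\langle v,\tau_k\rangle^2\le\pi^2/(2K)$, and one of them has $v_k^2\le1/2$. By Lemma C.1, its gain is at most $5$. The price is thus at least $K/10$.

Now take $r=1$ and $B=2$. Use the weights $\cos(\pi j/K)$ on the first block and $\sin(\pi j/K)$ on the second. These two vectors are orthogonal and span the plane, so every client has gain at least $K/4$. The price falls to at most $2$, with a broadcast prompt of the same size.

## 7 Conclusion

We have extended the portfolio view of federated prompt learning from two assets to all of the clients' prompts, and determined the worst-case cost of offering them through $r$ funds. For nonnegatively correlated clients with scarce data, plain averaging has the optimal worst-case order among single funds. For general clients, the exponent depends on the product of the number of funds and the number of blocks, and it first improves when that product reaches three.

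The analysis is limited to binary Gaussian data, equal sample sizes and the linear range of the text encoder. The constant in the general lower bound is very small and has not been optimized. Whether blockwise mixing helps on real CLIP features remains to be tested.

## Appendix A. Analysis framework

### A.1 Proof of Lemma 4.1

We have $|\ell_k|^2=M_{kk}=1$ and $\langle\tau_k,\ell_k\rangle=G_{kk}=1$. Substituting $x=M^{1/2}w$ turns the quotient defining $s_k(V)$ into $\langle\tau_k,x\rangle^2/|x|^2$, with $x\in X+\mathbb R\ell_k$. This proves the projection formula and $q_k=|\tau_k|^2$. Restricting to $x=\ell_k$ or to $x\in X$ gives the lower bound.

Let
$$\psi(x)=\frac{(1+\lambda)x}{x+\lambda},$$
with $\psi(x)=x$ when $\lambda=\infty$. This function is increasing on $[0,\infty)$, is at most $1+\lambda$, and satisfies $\psi(x)\le x$ for $x\ge1$. Write $G=\sum_i\gamma_iv_iv_i^\top$ with orthonormal $v_i$. Then
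$$\langle\tau_k,v_i\rangle^2=\psi(\gamma_i)\,\gamma_iv_i(k)^2,\qquad\sum_i\gamma_iv_i(k)^2=1. \tag{2}$$
Since $\gamma_i\le\operatorname{tr}G=K$, we obtain $q_k\le\psi(K)\le\min\{1+\lambda,K\}$. ∎

### A.2 Proof of Theorem 4.2

**Part 1: Attainability.** Choose $r$ vectors spanning each $V_b$, and use the $i$-th as the weights of the $i$-th global text direction on block $b$. After scaling, these directions are realized by prompts. Client $k$ can then form $f=\sum_bJ_b\sum_jw^{(b)}_ju_j$ for any $w^{(b)}\in V_b+\mathbb Re_k$.

By the law of large numbers, $\langle J_bu_j,\mu_k\rangle\to G_{jk}/B$ and $\langle J_bu_i,J_bu_j\rangle\to(G+\lambda I)_{ij}/B$ in probability. Since $G+\lambda I$ is positive definite,
$$\operatorname{gain}_k(f)=\frac{\big(\frac1B\sum_b(Gw^{(b)})_k\big)^2}{\frac1B\sum_b(w^{(b)})^\top Mw^{(b)}}+o_P(1), \tag{3}$$
uniformly over weights that are not all zero. For $w^{(b)}=M^{-1/2}P_{X_b+\mathbb R\ell_k}\tau_k$, with $X_b=M^{1/2}V_b$, both $(Gw^{(b)})_k$ and $(w^{(b)})^\top Mw^{(b)}$ equal $s_k(V_b)$. This proves (a).

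The quotient in (3) is continuous in $G$, uniformly in the weights, and $q_k$ is also continuous in $G$. Moreover, $\langle u_j,u_k\rangle\to G_{jk}$ for $j\ne k$. Running Algorithm 1 on the correlation matrix nearest to these estimates therefore changes its guarantee by $o_P(1)$.

**Part 2: Replacing $\mu_k$ by its posterior mean.** Let $Z$ be the $m\times Kn$ matrix with columns $y_{j,i}g_{j,i}$. Its rows are independent $\mathcal N(0,\Sigma/m)$ vectors, where
$$\Sigma=G\otimes\mathbf 1_n\mathbf 1_n^\top+\lambda nI.$$
The labels are independent of $(Z,\mu_1,\dots,\mu_K)$. Put $c_k=\Sigma^{-1}(Ge_k\otimes\mathbf 1_n)$. By Gaussian conditioning, $\mu_k-Zc_k$ is independent of the data, and its coordinates are i.i.d. centered Gaussians of variance at most $1/m$.

For a data-dependent subspace $\mathcal A$ of bounded dimension, it follows that $\mathbb E|P_{\mathcal A}(\mu_k-Zc_k)|^2=O(1/m)$. Since $|Zc_k|$ is bounded in probability,
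$$\max_{0\ne f\in\mathcal A}\operatorname{gain}_k(f)=(1+\lambda)|P_{\mathcal A}Zc_k|^2+o_P(1). \tag{4}$$
Direct multiplication shows that $c_k=\frac1n\big((G+\lambda I)^{-1}Ge_k\big)\otimes\mathbf 1_n$. Hence $|Zc_k|^2\to c_k^\top\Sigma c_k=q_k/(1+\lambda)$. Applying (4) to $\mathcal A=\mathbb Rf$ proves (b).

**Part 3: Extracting a design.** Put $Z_b=J_bZ$. Then $Z_b^\top Z_b\to\Sigma/B$, so we may assume that every $Z_b$ has full column rank. The projection of $J_b\mathcal V$ onto the column space of $Z_b$ has the form $Z_b\mathcal Y_b$, where $\mathcal Y_b\subseteq\mathbb R^{Kn}$ has dimension at most $r$.

For $x\in\mathbb R^{Kn}$, let $w(x)\in\mathbb R^K$ list the sums of each client's $n$ coordinates. Define $V_b=w(\mathcal Y_b)$. This design depends on the data but not on $k$. Writing $w=w(x)$, Cauchy–Schwarz gives $|w|^2\le n|x|^2$, so
$$x^\top\Sigma c_k=(Gw)_k,\qquad x^\top\Sigma x\ge w^\top(G+\lambda I)w. \tag{5}$$

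Take $f\in J_b(\mathcal V+\mathcal L_k)$. Projecting $f$ onto the column space of $Z_b$ preserves $\langle f,Z_bc_k\rangle$ and does not increase $|f|$. The projection is $Z_bx$ for some $x$ with $w(x)\in V_b+\mathbb Re_k$. Uniformly over $x\neq0$,
$$\frac{\langle Z_bx,Z_bc_k\rangle^2}{|Z_bx|^2}=\frac1B\,\frac{(x^\top\Sigma c_k)^2}{x^\top\Sigma x}+o_P(1).$$
Together with (5), this gives
$$(1+\lambda)\,|P_{J_b(\mathcal V+\mathcal L_k)}Z_bc_k|^2\le\frac{s_k(V_b)}B+o_P(1).$$
Summing over the orthogonal blocks and using (4), we get $\max_{f\in\mathcal A_k}\operatorname{gain}_k(f)\le s_k(\mathbf V)+o_P(1)$ for all $k$. By definition, every design has a client with $s_k(\mathbf V)/q_k\le1/\operatorname{price}(G)$. This proves (c). ∎

## Appendix B. Theoretical analysis for PromptFunds

### B.1 Dynamics of the repair step

We use Newton's theorem [21, Section 9.7]: if $d\ge3$, $x\in\mathbb R^d$, and $\zeta$ is uniform on the sphere of radius $\rho>0$ about the origin, then
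$$\mathbb E|x+\zeta|^{2-d}=\max\{|x|,\rho\}^{2-d}. \tag{6}$$
For unit vectors $a_k$, define $\Psi(A)=\sum_k|Aa_k|^{2-d}$.

**Lemma B.1.** *Let $d\ge3$, $t>0$ and $\Psi(A_0)<\infty$. Run step 4 from $A_0$, and let $N$ be the number of updates. Then*
$$\mathbb EN\le2t^{d-2}\Psi(A_0),\qquad\mathbb E\|A_N-A_0\|_F^2\le8t^d\Psi(A_0).$$

*Proof.* An update at $k$ adds $\langle a_k,a_j\rangle\zeta$ to $Aa_j$. This increment is zero or is uniform on a sphere about the origin. By (6), no term of $\Psi$ increases in conditional expectation.

The $k$-th term exceeds $t^{2-d}$ before the update. Afterwards, its conditional expectation is $(2t)^{2-d}\le t^{2-d}/2$. Each update therefore decreases $\Psi$ by at least $t^{2-d}/2$ in conditional expectation. Writing $A_i$ for the matrix after $i$ updates, we get
$$0\le\mathbb E\Psi(A_{i\wedge N})\le\Psi(A_0)-\tfrac12t^{2-d}\,\mathbb E(i\wedge N).$$
Letting $i\to\infty$ proves the first bound, and shows that $N<\infty$ almost surely.

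The updates have conditional mean zero and Frobenius norm $2t$. By orthogonality of martingale increments, $\mathbb E\|A_{i\wedge N}-A_0\|_F^2=4t^2\,\mathbb E(i\wedge N)$. Fatou's lemma gives the second bound. ∎

**Lemma B.2.** *The matrix drawn in step 3 satisfies $\mathbb E\Psi(A_0)\le K(eD/d)^{d/2-1}$.*

*Proof.* Fix a unit vector $a$. Then $|A_0a|^2=\sum_b\beta_b$, where the $\beta_b$ are independent. Each is distributed as the squared length of the first $r$ coordinates of a uniform unit vector in $\mathbb R^D$.

Let $\omega_1,\dots,\omega_B$ be independent chi-square variables with $D$ degrees of freedom, independent of $A_0$. Then $\sum_b\beta_b\omega_b$ is chi-square with $d$ degrees of freedom. The function $x^{1-d/2}$ is convex on $(0,\infty)$, so Jensen's inequality in the $\omega_b$ gives
$$D^{1-d/2}\,\mathbb E|A_0a|^{2-d}\le\mathbb E\Big(\sum_b\beta_b\omega_b\Big)^{1-d/2}=\frac{2^{1-d/2}}{\Gamma(d/2)}\le\Big(\frac ed\Big)^{d/2-1}.$$
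The last step uses $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}\ge(x/e)^{x-1}$ for $x\ge3/2$. Summing over the $a_k$ completes the proof. ∎

### B.2 Proof of Theorem 5.1

With $t^2=\frac d{20D}(D/K)^{2/d}$, Lemma B.2 gives
$$t^d\,\mathbb E\Psi(A_0)\le\frac de\Big(\frac e{20}\Big)^{d/2}<\frac1{16}.$$
Indeed, the middle expression is decreasing in $d\ge3$ and is less than $0.056$ at $d=3$. By Lemma B.1, $\mathbb E\|A_N-A_0\|_F^2\le1/2$. By Markov's inequality, an attempt succeeds with probability at least $1/2$. Also,
$$\mathbb EN\le\frac1{8t^2}=\frac{5D}{2d}\Big(\frac KD\Big)^{2/d}\le K.$$

After a successful attempt, each group $A^{(b)}$ of $r$ rows has $\|A^{(b)}\|\le2$. Hence $|A^{(b)}a_k|=|A^{(b)}P_{X_b}a_k|\le2|P_{X_b}a_k|$, and
$$\frac1B\sum_b|P_{X_b}a_k|^2\ge\frac{|Aa_k|^2}{4B}\ge\frac{t^2}{4B}=\frac r{80D}\Big(\frac DK\Big)^{2/d}.\qquad∎$$

### B.3 Proof of the upper bound in Theorem 5.2

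By Lemma 4.1, every design satisfies $q_k/s_k(\mathbf V)\le\min\{1+\lambda,K\}$. If $d\le2$, then $K\le2Q$ and we are done.

Let $d\ge3$, and let $\mathbf V$ be the output of Algorithm 1. It suffices to prove $q_k\le81Q\,s_k(\mathbf V)$. Since $\operatorname{tr}G=K$, we have $D\le K/Q$. By (2), the eigenvalues not exceeding $Q$ contribute at most $\psi(Q)\le Q$ to $q_k$. Thus
$$q_k\le Q+|P_E\tau_k|^2. \tag{7}$$

If $D\le r$, then $s_k(\mathbf V)\ge|P_E\tau_k|^2$. Otherwise, since $X_b\subseteq E$, Lemma 4.1 and Theorem 5.1 give
$$s_k(\mathbf V)\ge\frac r{80K}\Big(\frac KD\Big)^{1-2/d}|P_E\tau_k|^2\ge\frac{r\,Q^{1-2/d}}{80K}|P_E\tau_k|^2=\frac{|P_E\tau_k|^2}{80Q},$$
where the last step uses $Q^{2-2/d}=K/r$. In both cases, (7) and $s_k(\mathbf V)\ge1$ imply $q_k\le81Q\,s_k(\mathbf V)$. ∎

## Appendix C. Lower bound

### C.1 Preliminary lemmas

The first lemma limits how much a client can recover through its local prompt.

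**Lemma C.1.** *Let $P$ be the projection onto $M^{1/2}V$. If $|P\ell_k|^2\le1/2$, then $s_k(V)\le4+3|P\tau_k|^2$. In all cases,*
$$s_k(V)\le4+3|P\tau_k|^2+2q_k|P\ell_k|^2.$$

*Proof.* Suppose that $|P\ell_k|^2\le1/2$. Orthogonalizing $\ell_k$ against $M^{1/2}V$ in Lemma 4.1 gives
$$s_k(V)=|P\tau_k|^2+\frac{(1-\langle P\tau_k,P\ell_k\rangle)^2}{1-|P\ell_k|^2}\le|P\tau_k|^2+2\big(2+|P\tau_k|^2\big).$$
Otherwise, $s_k(V)\le q_k\le2q_k|P\ell_k|^2$. ∎

The second lemma provides a small set of directions such that every singular quadratic form is small on one of them.

**Lemma C.2.** *Let $d,H\ge1$ be integers and $D=d+1$. Define*
$$\Omega=\{a\in\mathbb Z^D:HD\le\|a\|_1\le(H+2)D\},\qquad\hat a=a/|a|.$$
*Then $|\Omega|\le(500H)^d$ and $\sum_{a\in\Omega}\hat a\hat a^\top=\frac{|\Omega|}DI$. Moreover, for every singular positive semidefinite $D\times D$ matrix $Y$, some $a\in\Omega$ satisfies*
$$\hat a^\top Y\hat a\le\frac{\operatorname{tr}Y}{4H^2D}.$$

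*Proof.* At most $2^D\binom{i+d}d$ integer vectors have $\ell_1$-norm $i$. There are $2D+1$ admissible values of $i$, and each satisfies $i+d\le8Hd$. Hence
$$|\Omega|\le(2d+3)2^{d+1}(8eH)^d\le(160eH)^d\le(500H)^d.$$
The second claim holds because $\Omega$ is invariant under permutations and sign changes of the coordinates.

Choose $x\in\ker Y$ with $\|x\|_1=(H+1)D$. Round its coordinates independently to adjacent integers, so that the resulting vector $a$ has mean $x$. Then $a\in\Omega$ always, and
$$\mathbb E\,a^\top Ya=\sum_iY_{ii}\operatorname{Var}(a_i)\le\tfrac14\operatorname{tr}Y.$$
Finally, $|a|^2\ge\|a\|_1^2/D\ge H^2D$ for every $a\in\Omega$. ∎

### C.2 Federations of orthogonal groups

Let $\kappa,D\ge1$ be integers with $\kappa\le1+\lambda$ and $\kappa D\le K$. Let $U$ be a $D\times\kappa D$ matrix with unit columns and $UU^\top=\kappa I$. Form
$$S=\Big\lfloor\frac K{\kappa D}\Big\rfloor\ge\frac K{2\kappa D}$$
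groups of $\kappa D$ clients. Let $G$ be block diagonal, equal to $U^\top U$ on each group and to the identity on the remaining clients.

The largest eigenvalue of $G$ is $\kappa$. Thus $1\le\|M\|\le2$, and $\psi(\kappa)=\kappa/\|M\|$. Let $T_s:\mathbb R^D\to\mathbb R^K$ be the isometry $U^\top/\sqrt\kappa$, placed on the coordinates of group $s$. Its range lies in the $\kappa$-eigenspace of $G$. If client $k$ of group $s$ corresponds to the column $\hat a$ of $U$, then $Ge_k=\sqrt\kappa\,T_s\hat a$. Consequently,
$$\tau_k=\sqrt{\psi(\kappa)}\,T_s\hat a,\qquad\kappa/2\le q_k=\psi(\kappa)\le\kappa. \tag{8}$$

Fix any design. Let $P_b$ be the projection onto $M^{1/2}V_b$, and put $\bar P=\frac1B\sum_bP_b$. Then $\bar P$ has rank at most $d$ and trace at most $r$. The ranges of the $T_s$ are orthogonal, so
$$\sum_{s=1}^S\operatorname{tr}(T_s^\top\bar PT_s)\le r,\qquad\sum_{k=1}^K|P_b\ell_k|^2=\operatorname{tr}(P_bM)\le2r. \tag{9}$$

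### C.3 Proof of the lower bound in Theorem 5.2

Put $R=\min\{1+\lambda,Q\}$. For every $d\ge1$,
$$R^{2-2/d}\le K/r. \tag{10}$$

**Part 1: Groups of identical clients.** Take $D=1$, $\kappa=\lfloor\min\{1+\lambda,\sqrt{K/r}\}\rfloor$ and $U=(1,\dots,1)$. Average the second bound of Lemma C.1 over the blocks and over the $S\kappa\ge K/2$ grouped clients. By (8) and (9), some grouped client has
$$s_k(\mathbf V)\le4+\frac{3\kappa r}S+2\kappa\cdot\frac{2r}{S\kappa}\le4+\frac{6\kappa^2r}K+\frac{8\kappa r}K\le18.$$
Since $q_k\ge\kappa/2$, this federation satisfies
$$\operatorname{price}(G)\ge\frac1{72}\min\{1+\lambda,\sqrt{K/r}\}. \tag{11}$$

If $R<12\cdot500^d$, then $R^{1/d}\le6000$, and (10) gives $R\le6000\sqrt{K/r}$. In this case (11) proves the theorem.

**Part 2: Groups that fill $d+1$ dimensions.** Now suppose that $\kappa_0:=R/3\ge4\cdot500^d$. Set $D=d+1$ and
$$H=\Big\lfloor\frac{(\kappa_0/4)^{1/d}}{500}\Big\rfloor\ge\max\Big\{1,\frac{\kappa_0^{1/d}}{4000}\Big\}.$$
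The set $\Omega$ of Lemma C.2 has $|\Omega|\le\kappa_0/4$. Put $j=\lfloor\kappa_0/|\Omega|\rfloor\ge4$ and $\kappa=j|\Omega|\in[\kappa_0/2,\kappa_0]$. Let $U$ have $jD$ copies of the column $\hat a$ for each $a\in\Omega$. Then $U$ has $\kappa D$ columns, and $UU^\top=\kappa I$.

We check the conditions of Appendix C.2. Clearly $\kappa\le1+\lambda$. If $d\le2$, then $\kappa D\le3\kappa_0=R\le K$. If $d\ge3$, then $D\le500^{d/3}\le\kappa_0^{1/3}$ and $\kappa_0\le K^{3/4}$, so again $\kappa D\le K$.

By (9), there is a group $s$ for which $Y=T_s^\top\bar PT_s$ has trace at most $r/S$. This matrix is singular, because its rank is at most $d<D$. By Lemma C.2 and (8), there is $a\in\Omega$ such that all $jD$ corresponding clients in group $s$ satisfy
$$\tau_k^\top\bar P\tau_k\le\frac{\kappa r}{4SH^2D}\le\frac{\kappa^2r}{2KH^2}\le\frac{4000^2}2\cdot\frac{\kappa_0^{2-2/d}\,r}K\le\frac{4000^2}2.$$
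The last inequality is (10).

By (9), for each $b$ fewer than $4r$ clients have $|P_b\ell_k|^2>1/2$. Over all blocks, there are fewer than $4d<jD$ such clients. One of our $jD$ clients therefore has $|P_b\ell_k|^2\le1/2$ for every $b$. For this client, Lemma C.1 and (8) give
$$s_k(\mathbf V)\le4+\tfrac32\cdot4000^2,\qquad q_k\ge\kappa/2\ge R/12.$$
The design was arbitrary, so $\operatorname{price}(G)\ge cR$ for a universal $c>0$. ∎

## Appendix D. Proof of Theorem 5.3

Here $M=I$, so $\tau_k=Ge_k$ and $\ell_k=e_k$.

**Part (a).** The projection of $Ge_k$ onto $\operatorname{span}(e_k,\mathbf 1)$ has $k$-th coordinate $1$, and its other coordinates equal $(\chi_k-1)/(K-1)$. Its squared length is the stated value of $s_k(V)$. Dividing the projection by its coordinate sum $\chi_k$ gives the stated mixture. Since $1\le\chi_k\le K$, we have $\theta_k\in[0,1]$.

The entries of $G$ lie in $[0,1]$, so $q_k=\sum_jG_{kj}^2\le\chi_k$. Therefore
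$$\frac{q_k}{s_k(V)}\le\frac{K-1}{K/\chi_k+\chi_k-2}\le\frac{K-1}{2\sqrt K-2}=\frac{\sqrt K+1}2.$$

**Part (b).** Let $K=\kappa^2$, and take $\kappa$ types of $\kappa$ clients each, with $\gamma=0$. Then $q_k=\kappa$. Let $V=\mathbb Rv$, and write $v_C$ for the restriction of $v$ to a set $C$ of clients.

Choose a type $C$ with $|v_C|^2\le|v|^2/\kappa$, and choose $k\in C$ with $v_k^2$ largest. Put $v'=v-v_ke_k$. Then $|v'_C|^2\le\frac{\kappa-1}\kappa|v_C|^2$, so
$$|v'|^2\ge|v'_C|^2+(\kappa-1)|v_C|^2\ge(\kappa+1)|v'_C|^2.$$
If $v'=0$, then $s_k(V)=1$. Otherwise, by Cauchy–Schwarz,
$$s_k(V)=1+\frac{\big(\sum_{j\in C\setminus\{k\}}v_j\big)^2}{|v'|^2}\le1+\frac{\kappa-1}{\kappa+1}=\frac{2\kappa}{\kappa+1}.$$
In both cases $q_k/s_k(V)\ge(\kappa+1)/2$. Part (a) gives equality for the price.

**Part (c).** The lower bound is (11), whose federation is a type matrix with $\gamma=0$.

For the upper bound, we partition the clients into $r$ sets, some possibly empty. Fewer than $r/2$ types have more than $2K/r$ members, and we give each of these its own set. Assign each remaining type in turn to the smallest of the other sets. There are more than $r/2$ of those sets, so each ends with at most $4K/r$ clients. Let $V$ be spanned by the indicator vectors of the $r$ sets.

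Consider a client $k$ whose type has $\nu$ members. Since $\mathbf 1\in V$, we have $s_k(V)\ge\gamma^2K$. The indicator of its own set gives $s_k(V)\ge\min\{\nu,\nu^2r/(4K)\}$. Together with $s_k(V)\ge1$, this implies $\nu\le2\sqrt{K/r}\,s_k(V)$. Hence
$$q_k=\nu+\gamma^2(K-\nu)\le\big(1+2\sqrt{K/r}\big)\,s_k(V).\qquad∎$$
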